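# Testing the spectrum of a noisy matrix below the detection threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be certified about the singular values of an unknown $D\times d$ matrix from $n$ copies corrupted by standard Gaussian noise, when $n$ is too small to learn the matrix. An individual singular value becomes visible only above the threshold $\theta=(Dd)^{1/4}/\sqrt n$.

We determine, up to constant factors, the optimal trade-off between tolerance and separation for testing any unitarily invariant norm, with a closed form for every Schatten norm. We also find the optimal rates for testing the rank. For instance, rank at most $r$ can be distinguished from Frobenius distance $\rho$ to rank $r$ exactly when $\rho\gtrsim\theta\sqrt r/\log r$. Our testers add imaginary noise to the data and evaluate an entire function at the resulting complex singular values. We show that this estimates spectral sums without bias and with dimension-free variance.

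## 1 Introduction

Many learning methods assume that some matrix has small rank or small nuclear norm, and the error of a fitted matrix is often measured in a norm of its singular values. It is natural to ask whether such quantities can be checked with less data than learning requires. This is a question of *tolerant testing* [PRR06]: the tester must accept every instance on which the quantity is small and reject every instance on which it is large. The cost of tolerance has been studied for discrete distributions [CJKL22], for $\ell_p$ norms of a Gaussian mean vector [Ing01, KMWB25], and for the sparsity of such a vector [CV19].

We consider the matrix problem. Let $A\in\mathbb R^{D\times d}$ with $D\ge d$, and suppose we see $n$ copies of $A$ with independent $N(0,1)$ noise in each entry. Put $\theta=(Dd)^{1/4}/\sqrt n$. The following is known.

1. For fixed rank and proportionally growing dimensions, a singular value of $A$ creates an outlier in the observed spectrum exactly when it exceeds $\theta$ [BGN12].
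2. Thépaut and Verzelen [TV24] showed that the Schatten norm $\|A\|_p$ can be estimated with additive error of order $\theta$ when $p$ is an even integer. For other $p$ the optimal error is $d^{1/p}\theta$ up to logarithms, and polynomial approximation gains a logarithm over thresholding.

Additive guarantees say nothing about norms smaller than the estimation error, which is where testing can save samples. The vector results do not apply either. The singular vectors are unknown, and the observed singular values are not independent noisy copies of the true ones. This leaves the following problem.

> **Tolerant Spectral Testing.** Given a norm that depends only on singular values and a tolerance $\alpha\ge0$, what is the smallest $\beta$ for which $\|A\|\le\alpha$ can be distinguished from $\|A\|\ge\beta$? What is the answer when the null hypothesis bounds the rank?

**Notation.** The sample mean is sufficient, and we measure $A$ in units of $\theta$ from now on. Thus we observe
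$$Y=A+\sigma G,\qquad \sigma=(Dd)^{-1/4},$$
where $G$ has independent $N(0,1)$ entries. The singular values of $A$ are $a_1\ge\dots\ge a_d$, and $\|A\|_p^p=\sum_i a_i^p$. A tester must be correct with probability at least $2/3$ on every matrix in either hypothesis. The *critical radius* $\beta^*(\alpha)$ is the infimum of the $\beta$ for which a tester exists. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$ when a Schatten norm is under discussion and are otherwise absolute. We set $0^0=1$.

### 1.1 Our main results

For $p\ge1$, let $m$ be the largest even integer strictly below $p$, and let $\lambda=(m+2-p)/2\in[0,1)$.

**Theorem 1.** *Fix $p\in[1,\infty)$. Suppose $A$ is known to have rank at most $r\in\{1,\dots,d\}$, where $r=d$ is no restriction. For $\alpha\ge0$ put*
$$P=r^{1-m/p}\alpha^m,\qquad Q=1+\alpha^p,\qquad L=\log(e+\alpha^p).$$
*The critical radius for the Schatten $p$-norm satisfies*
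$$\beta^*(\alpha)^p\asymp Q+\Psi,\qquad\text{where }\ \Psi=P^{\lambda}Q^{1-\lambda}L^{-2\lambda(1-\lambda)}.$$

To our knowledge, this trade-off was not known for any non-even $p$, even up to logarithms. For the nuclear norm with $r=d$ it reads
$$\beta^*(\alpha)\asymp\alpha+\sqrt{\frac{d(1+\alpha)}{\log(e+\alpha)}}.$$
In the original units, distinguishing $\|A\|_1\le\varepsilon_1$ from $\|A\|_1\ge\varepsilon_2$, for $\varepsilon_2\ge C\varepsilon_1$, therefore takes order
$$\sqrt{Dd}\left(\frac{d}{\varepsilon_2^2}+\frac{d^2\varepsilon_1^2}{\varepsilon_2^4\log^2(e+d\varepsilon_1^2/\varepsilon_2^2)}\right)$$
samples. The sample mean needs order $Dd^2/\varepsilon_2^2$ samples to reach nuclear norm error $\varepsilon_2$.

**Theorem 2.** *Fix $p\in[1,\infty)$ and $1\le r\le d$. The smallest additive error with which $\|A\|_p$ can be estimated, with probability $2/3$ on every matrix of rank at most $r$, has order $1$ if $p$ is an even integer and order $r^{1/p}/\log(er)$ otherwise.*

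The even case is due to [TV24], and the case $r=d$ overlaps with their other results described above. Theorem 2 gives matching bounds for every $p$ and every $r$, with no bound on the operator norm.

**Theorem 3.** *Let $2\le r\le d/3$, and take $\operatorname{rank}(A)\le r$ as the null hypothesis.*

1. *Against the alternative $\sum_{i>r}a_i^2\ge\rho^2$, the critical value of $\rho$ has order $\sqrt r/\log r$.*
2. *For $1/r\le\varepsilon\le1/2$, against the alternative $a_{\lceil(1+\varepsilon)r\rceil}\ge\gamma$, the critical value of $\gamma$ has order $\log(1/\varepsilon)/\log r$.*

So a constant fraction of excess components can be detected at a strength that is a factor of order $\log r$ below the outlier threshold. This is the matrix counterpart of the sparsity testing problem of [CV19].

Our last result covers all norms at once. Call $x,y\in[0,1]^d$ *matched* if $|\sum_i x_i^{2k}-\sum_i y_i^{2k}|\le1$ for every integer $k\ge1$.

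**Theorem 4.** *For every unitarily invariant norm and every $\alpha\ge0$,*
$$\beta^*(\alpha)\asymp\alpha+\omega(\alpha),\qquad\text{where }\ \omega(\alpha)=\sup\{\|y\|:\ x,y\text{ matched},\ \|x\|\le\alpha\}.$$
*The constants are absolute. In particular, they do not depend on the norm.*

The procedures for Theorems 1–3 compute the eigenvalues of at most two $d\times d$ matrices and apply scalar functions to them. The tester for Theorem 4 involves a search, and we make no claim about its running time.

### 1.2 Technical overview

All our upper bounds use one estimator of the spectral sum $S_F=\sum_iF(a_i)$, where $F$ is an even entire function that is real on the real line.

> **Algorithm 1: SpectralSum.**
> **Input:** $Y$ and $F$.
> 1. Draw a fresh standard Gaussian matrix $G'$ and set $Z=Y+\mathrm i\sigma G'$.
> 2. Compute the eigenvalues $\zeta_1,\dots,\zeta_d$ of $Z^\top Z$. The transpose is taken without conjugation.
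> 3. Return $\widehat S_F=\operatorname{Re}\sum_jF(\sqrt{\zeta_j})$.

**Lemma 5.** *Suppose $|F'(z)|\le K(1+|z|)^be^{t|\operatorname{Im}z|}$ on $\mathbb C$, where $K,b,t\ge0$. For every $A$,*
$$\mathbb E\,\widehat S_F=S_F,\qquad \operatorname{Var}(\widehat S_F)^{1/2}\le C_b\,K(1+a_1)^b\,e^{C(t+t^2/d)}.$$
*Here $C$ is absolute and $C_b$ depends only on $b$.*

#### 1.2.1 Approach for the testers

Removing Gaussian bias with imaginary noise is a device from the measurement error literature [Ste89, SC95]. Our contribution is the variance bound. Since $Z^\top Z$ is not normal, its eigenvalues do not control the gradient of the estimator. We embed it in the square of a $3d\times3d$ matrix whose numerical range stays near the real axis, however large $A$ is, and apply the Crouzeix–Palencia theorem.

Earlier spectral estimators are built from unbiased estimates of even moments [KV17, TV24], whose variance grows with the largest singular value. Lemma 5 also allows bounded functions of exponential type, like those used for vectors in [CV19]. It resolves singular values at scale $\tau$ at the cost of noise $e^{O(1/\tau)}$.

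#### 1.2.2 Lower bound

We use moment matching [LNS99, CL11] with uniformly random singular vectors, as in [TV24]. We change the prior of one singular value at a time, which reduces the comparison to a rank-one second moment calculation of the kind in [MRZ15]. For Theorem 1 we construct priors on three scales from an interpolation formula. For Theorem 3 we use the Chebyshev construction from support size estimation [WY19].

**Outline of the paper.** Section 2 collects preliminaries and Section 3 proves Lemma 5. Section 4 proves the upper bounds of Theorems 1–4, and Section 5 proves the lower bounds.

## 2 Preliminaries

### 2.1 Matrix facts

A unitarily invariant norm is a norm of the vector of singular values that is invariant under permutations and sign changes [HJ12]. We use the same symbol for the matrix norm and the vector norm. Such a vector norm is monotone in the absolute values of the coordinates.

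**Fact 6** ([CP17]). *Let $H$ be a complex square matrix with numerical range $\mathcal W(H)=\{v^*Hv:\|v\|_2=1\}$. Every entire function $g$ satisfies $\|g(H)\|_{\rm op}\le(1+\sqrt2)\sup_{\mathcal W(H)}|g|$.*

### 2.2 Approximation facts

The next fact is the Lagrange remainder formula applied to $z^k$.

**Fact 7.** *Let $z,z_1,\dots,z_N\in[0,b]$ be distinct, and let $c_j=\prod_{i\ne j}\frac{z-z_i}{z_j-z_i}$. Then $z^k-\sum_jc_jz_j^k$ vanishes for $0\le k<N$. For $k\ge N$ its absolute value is at most $2^kb^{k-N}\prod_j|z-z_j|$.*

Write $\operatorname{sinc}z=\sin(z)/z=\frac12\int_{-1}^1e^{\mathrm isz}ds$. Both $|\operatorname{sinc}z|$ and $|\operatorname{sinc}'z|$ are at most $e^{|\operatorname{Im}z|}$. On the real line, the function $\psi=1-\operatorname{sinc}^2$ satisfies
$$\tfrac14\min(1,x^2)\le\psi(x)\le\min(1,x^2).\tag{1}$$

### 2.3 Properties of Gaussians

We use the Gaussian Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|_2^2$ and the following consequence of [Ver10, Corollary 5.35].

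**Fact 8.** *Let $\Gamma$ be an $N\times k$ standard Gaussian matrix and let $v\ge0$. With probability at least $1-2e^{-v^2/2}$,*
$$\|\Gamma\|_{\rm op}\le\sqrt N+\sqrt k+v,\qquad\|\Gamma^\top\Gamma-NI\|_{\rm op}\le2\sqrt N(\sqrt k+v)+(\sqrt k+v)^2.$$

Our statistics depend only on $Y^\top Y$ and $Z^\top Z$. In their analysis we may therefore rotate on the left and assume $A=\binom B0$ with $B\in\mathbb R^{d\times d}$. Subscripts $1$ and $2$ will denote the first $d$ and the last $D-d$ rows of a matrix. Define
$$\Gamma=(G_2\ \ G_2'),\qquad W=\sigma^2\big(\Gamma^\top\Gamma-(D-d)I_{2d}\big),$$
$$\xi=1+\sigma\|G_1\|_{\rm op}+\sigma\|G_1'\|_{\rm op}+\sqrt{2\|W\|_{\rm op}}+\sigma^2\sqrt{2d}\,\|\Gamma\|_{\rm op}.$$
Apply Fact 8 with $v=u\sqrt{2d}$. Since $\sigma^2=(Dd)^{-1/2}\le1/d$, we obtain
$$\Pr\big(\xi>C(1+u)\big)\le6e^{-du^2}\qquad\text{for all }u\ge0.\tag{2}$$

**Lemma 9.** *Let $\widehat a_i$ be the square root of the positive part of the $i$-th largest eigenvalue of $Y^\top Y-\sigma^2(D-d)I$. For an absolute constant $C_0\ge1$, we have $\max_i|\widehat a_i-a_i|\le C_0$ with probability at least $0.9$.*

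*Proof.* This matrix is $Y_1^\top Y_1$ plus a principal block of $W$. By Weyl's inequality, $\widehat a_i$ is within $\|W\|_{\rm op}^{1/2}$ of the $i$-th singular value of $Y_1$. That singular value is within $\sigma\|G_1\|_{\rm op}$ of $a_i$. Now use (2). ∎

## 3 Estimating spectral sums

*Proof of Lemma 5.* Write $F(z)=f(z^2)$ with $f$ entire, and let $\Phi(Z)=\operatorname{tr}f(Z^\top Z)$. Then $\widehat S_F=\operatorname{Re}\Phi(A+N)$, where $N=\sigma(G+\mathrm iG')$. The function $\Phi$ is entire in the entries of $Z$ and grows at most exponentially in $\|Z\|_{\rm op}$. Hence all expectations below exist.

**Unbiasedness.** The matrices $N$ and $e^{\mathrm i\phi}N$ have the same law. By the mean value property,
$$\mathbb E\,\Phi(A+N)=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\Phi(A+e^{\mathrm i\phi}N)\,d\phi=\Phi(A)=S_F.$$

**Reduction to an operator norm.** Let $M=Z^\top Z$. The holomorphic gradient of $\Phi$ is $2Zf'(M)$. So the gradient of $\operatorname{Re}\Phi$ with respect to $(G,G')$ has Euclidean norm
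$$\sigma\|2Zf'(M)\|_F\le\sigma\sqrt d\,\|2Zf'(M)\|_{\rm op}.$$
Put $X=B+N_1$ and $E=N_2^\top N_2$, so that $Z=\binom X{N_2}$ and $M=X^\top X+E$.

With $J=\binom{I}{\mathrm iI}$ we have $N_2=\sigma\Gamma J$ and $J^\top J=0$. Therefore $E=J^\top WJ$. The definition of $\xi$ gives
$$\|N_1\|_{\rm op}\le\xi,\qquad\|E\|_{\rm op}\le\xi^2,\qquad\sigma\sqrt d\,\|N_2\|_{\rm op}\le\xi.$$
Since $\sigma\sqrt d\le1$, the norm of the gradient is at most
$$\|2Xf'(M)\|_{\rm op}+\|2\xi f'(M)\|_{\rm op}.\tag{3}$$

**The embedding.** Define
$$H=\begin{pmatrix}0&X^\top&E/\xi\\X&0&0\\\xi I&0&0\end{pmatrix},\qquad H_0=\begin{pmatrix}0&B^\top&0\\B&0&0\\0&0&0\end{pmatrix}.$$
For $v\in\mathbb C^d$, we have $H(v,0,0)=(0,Xv,\xi v)$ and $H^2(v,0,0)=(Mv,0,0)$. Since $F'(z)=2zf'(z^2)$, it follows that
$$F'(H)(v,0,0)=\big(0,\ 2Xf'(M)v,\ 2\xi f'(M)v\big).$$
Thus (3) is at most $2\|F'(H)\|_{\rm op}$.

The matrix $H_0$ is real symmetric with norm $a_1$, and $\|H-H_0\|_{\rm op}\le2\xi$. Every point of $\mathcal W(H)$ is therefore within $2\xi$ of the real interval $[-a_1,a_1]$. By Fact 6, (3) is at most $5K(1+a_1+2\xi)^be^{2t\xi}$. The Poincaré inequality gives
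$$\operatorname{Var}(\widehat S_F)\le25K^2(1+a_1)^{2b}\,\mathbb E\big[(1+2\xi)^{2b}e^{4t\xi}\big].$$
By (2), each moment of $\xi$ is bounded independently of $D$ and $d$, and $\mathbb Ee^{8t\xi}\le Ce^{C(t+t^2/d)}$. The Cauchy–Schwarz inequality completes the proof. ∎

## 4 Upper bounds

### 4.1 Schatten norm setting

We first define a smoothed power function. For even $p$ let $F_\tau(z)=z^p$. For other $p$ let
$$F_\tau(z)=c_p\int_0^{1/\tau}\frac{\sin^{m+2}(sz)}{s^{1+p}}\,ds,\qquad c_p^{-1}=\int_0^\infty\frac{\sin^{m+2}s}{s^{1+p}}\,ds.$$
These integrals converge because $0<p<m+2$.

**Lemma 10.** *Let $1/d\le\tau\le1$. For real $x$,*
$$0\le|x|^p-F_\tau(x)\le C\tau^p\mathbf 1_{x\ne0},\qquad F_\tau(x)\asymp|x|^p\min(1,|x|/\tau)^{2\lambda}.\tag{4}$$
*Moreover, for some $C_1\ge1$ depending only on $p$, with probability at least $0.9$,*
$$|\widehat S_{F_\tau}-S_{F_\tau}|\le Ce^{C_1/\tau}(1+a_1)^{p-1}\le\tfrac12S_{F_\tau}+C'e^{pC_1/\tau}.\tag{5}$$

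*Proof.* For even $p$, (4) is trivial. Otherwise
$$F_\tau(x)=c_p|x|^p\int_0^{|x|/\tau}s^{-1-p}\sin^{m+2}s\,ds,$$
which gives (4).

We claim that $|F_\tau'(z)|\le C(1+|z|)^{p-1}e^{(m+2)|\operatorname{Im}z|/\tau}$. This is clear for even $p$. For non-even $p>1$, use $|\sin w|\le\min(1,|w|)e^{|\operatorname{Im}w|}$ and $|\cos w|\le e^{|\operatorname{Im}w|}$ to get
$$|F_\tau'(z)|\le Ce^{(m+2)|\operatorname{Im}z|/\tau}\int_0^\infty\min(1,s|z|)^{m+1}s^{-p}\,ds.$$
The integral is a finite constant times $|z|^{p-1}$. For $p=1$ we have $F'_\tau(z)=c_1\int_0^{2z/\tau}\operatorname{sinc}w\,dw$. Integrate first along the real axis, where the sine integral is bounded, and then vertically. This proves the claim.

Lemma 5 and Chebyshev's inequality now give the first inequality in (5). By (4), $(1+a_1)^p\lesssim1+S_{F_\tau}$, so the second follows from Young's inequality. ∎

> **Algorithm 2: TestSchatten.**
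> **Input:** $Y,p,r,\alpha$.
> 1. Set $1/\tau=\max\{1,\ \log(1+\min(\alpha^p,r))/(pC_1)\}$.
> 2. Reject if $\widehat S_{F_\tau}>CQ$.
> 3. If $m\ge2$, reject if $\widehat S_{z^m}>C(1+P)$.
> 4. Otherwise accept.

*Proof of the upper bound in Theorem 1.* Our choice of $\tau$ gives $e^{pC_1/\tau}\lesssim Q$. Apply (5) to $F_\tau$ and, if $m\ge2$, to the even power $z^m$ with $\tau=1$. With probability at least $0.8$,
$$|\widehat S_{F_\tau}-S_{F_\tau}|\le\tfrac12S_{F_\tau}+O(Q),\qquad|\widehat S_{z^m}-S_{z^m}|\le\tfrac12S_{z^m}+O(1).$$
We work on this event.

**Completeness.** If $\|A\|_p\le\alpha$, then $S_{F_\tau}\le\alpha^p$. For $m\ge2$, Hölder's inequality gives $S_{z^m}\le P$. The algorithm accepts if its constant $C$ is large enough.

**Soundness.** Suppose the algorithm accepts. Then $S_{F_\tau}\lesssim Q$ and $\sum_{a_i>0}a_i^m\lesssim1+P$. For $m=0$ the latter holds because $P=r$. By (4),
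$$\sum_{a_i>\tau}a_i^p\lesssim Q,\qquad\sum_{a_i\le\tau}a_i^{m+2}\lesssim\tau^{2\lambda}Q.$$
Since $p=\lambda m+(1-\lambda)(m+2)$, Hölder's inequality over the indices with $0<a_i\le\tau$ gives
$$\|A\|_p^p\lesssim Q+(1+P)^\lambda(\tau^{2\lambda}Q)^{1-\lambda}.$$
If $\alpha^p\le r$, then $1/\tau\asymp L$ and the right side is $O(Q+\Psi)$. If $\alpha^p>r$, then $P\le\alpha^p$ and the right side is $O(Q)$. ∎

*Proof of the upper bound in Theorem 2.* Output $u=\max(\widehat S_{F_\tau},0)^{1/p}$, and let $v=\|A\|_p\ge a_1$. By Lemma 10, with probability at least $0.9$,
$$|u^p-v^p|\lesssim(r\tau^p+K)+Kv^{p-1},\qquad K=e^{C_1/\tau}.$$
We have both $|u-v|^p\le|u^p-v^p|$ and $v^{p-1}|u-v|\le|u^p-v^p|$. Use the first inequality when the first summand is larger, and the second otherwise. This gives $|u-v|\lesssim r^{1/p}\tau+K$.

Taking $1/\tau=\max\{1,\log r/(2pC_1)\}$ yields error $O(r^{1/p}/\log(er))$. For even $p$ the bias $r\tau^p$ is absent, and $\tau=1$ yields error $O(1)$. ∎

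### 4.2 Rank setting

*Proof of the upper bounds in Theorem 3.* For an integer $k\ge1$ define
$$F(z)=1-\operatorname{sinc}^{2k}\Big(\frac{tz}{2k}\Big),\qquad t=c\log r.$$
Then $|F'(z)|\le te^{t|\operatorname{Im}z|}$. For a small enough absolute constant $c$, Lemmas 5 and 9 show that with probability at least $0.8$,
$$|\widehat S_F-S_F|\le C\sqrt r\qquad\text{and}\qquad\max_i|\widehat a_i-a_i|\le C_0.$$
We work on this event. The tester rejects if $\widehat a_{r+1}>C_0$ or $\widehat S_F>r+C\sqrt r$. Since $F(0)=0$ and $0\le F\le1$ on $\mathbb R$, it accepts under the null. Whenever it accepts,
$$a_{r+1}\le2C_0\qquad\text{and}\qquad S_F\le r+2C\sqrt r.\tag{6}$$

**Part 1.** Take $k=1$, so that $F(x)=\psi(x/\tau)$ with $\tau=2/t$. Suppose (6) holds, and let $u=\max(a_{r+1},\tau)=O(1)$.

For $i\le r$ we have $F(a_i)\ge1-\tau^2/u^2$. This is trivial if $u=\tau$, and otherwise it follows from $a_i\ge u$. For $i>r$, (1) gives $F(a_i)\ge a_i^2/(4u^2)$. Hence
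$$\sum_{i>r}a_i^2\le4r\tau^2+8Cu^2\sqrt r\lesssim\frac r{\log^2r}.$$

**Part 2.** Let $r_0$ be a large constant. If $r\le r_0$ or $\varepsilon\le r^{-1/4}$, the claimed rate has order $1$, and $\gamma=3C_0$ contradicts (6).

Otherwise take $k=\lceil\log_2(1/\varepsilon)\rceil$ and $\gamma=4k/t$. For $x\ge\gamma$ we have $F(x)\ge1-4^{-k}\ge1-\varepsilon/2$. Under the alternative,
$$S_F\ge(1+\varepsilon)(1-\varepsilon/2)r\ge r+r^{3/4}/4.$$
This again contradicts (6). ∎

### 4.3 General norm setting

Here we use $\psi$ to map the whole spectrum into a bounded interval before taking moments.

*Proof of the upper bound in Theorem 4.* We have $|(\psi^k)'(z)|\le k2^ke^{2k|\operatorname{Im}z|}$. So for $k\le d$, Lemma 5 bounds the standard deviation of $\widehat S_{\psi^k}$ by $C^k$. Call a nonincreasing vector $b\in[0,\infty)^d$ *consistent* if
$$\max_i|\widehat a_i-b_i|\le C_0\qquad\text{and}\qquad\Big|\widehat S_{\psi^k}-\sum_i\psi(b_i)^k\Big|\le C_2^k\ \text{ for all }1\le k\le d.$$
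For a large absolute constant $C_2\ge1$, Lemma 9, Chebyshev's inequality and a union bound show that $a$ is consistent with probability at least $0.8$. We work on this event.

The tester accepts if some consistent $b$ has $\|b\|\le\alpha$. It therefore accepts under the null.

Conversely, suppose such a $b$ exists. Set
$$x_i=\sqrt{\frac{\psi(b_i)}{2C_2}},\qquad y_i=\sqrt{\frac{\psi(a_i)}{2C_2}}.$$
Their power sums of order $2k$ differ by at most $2\cdot2^{-k}$ for $k\le d$, and by at most $d2^{-k}$ for $k>d$. So $x$ and $y$ are matched. By (1), $\|x\|\le\|b\|\le\alpha$, and hence $\|y\|\le\omega(\alpha)$.

If $a_i\ge4C_0$, then $|a_i-b_i|\le2C_0$ gives $a_i\le2b_i$. Otherwise (1) gives $a_i\le Cy_i$. Therefore $\|A\|\le2\alpha+C\omega(\alpha)$. ∎

## 5 Lower Bounds

Let $1\le\ell\le\lceil d/2\rceil$, and let $\mu$ be a finitely supported probability measure on $[0,1/2]$. Define the prior $\Pi_\ell(\mu)$ as the law of $\sum_{j\le\ell}x_ju_jv_j^\top$. Here the $x_j$ are i.i.d. from $\mu$, and $(u_j)$ and $(v_j)$ are uniformly random orthonormal frames, all independent. The singular values are the $x_j$, padded with zeros.

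**Lemma 11.** *Suppose $\Pi_\ell(\mu_0)$ and $\Pi_\ell(\mu_1)$ give probability at least $0.95$ to the null and the alternative respectively, and*
$$\ell\sum_{k\ge1}2^k\Big|\int x^{2k}\,d(\mu_1-\mu_0)\Big|\le\frac1{10}.\tag{7}$$
*Then no tester exists.*

*Proof.* Change the law of $x_j$ from $\mu_0$ to $\mu_1$ one index at a time. To bound the effect of one change in total variation, condition on all other triples $(x_i,u_i,v_i)$ and subtract their contribution from $Y$.

What remains is $xuv^\top+\sigma G$. The vectors $u$ and $v$ are independent and uniform on the unit spheres of subspaces of dimensions at least $D/2$ and $d/2$. Let $R_x$ be the likelihood ratio of this matrix against $\sigma G$, averaged over $u$ and $v$. Taking expectations under pure noise, with $u',v'$ independent copies of $u,v$,
$$\mathbb E_0R_xR_{x'}=\mathbb E\exp\big(xx'\sqrt{Dd}\,\langle u,u'\rangle\langle v,v'\rangle\big)=\sum_{k\ge0}\kappa_k(xx')^{2k}.$$
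Uniform unit vectors in dimension $N$ satisfy $\mathbb E\langle u,u'\rangle^{2k}\le(2k-1)!!/N^k$. Hence
$$0\le\kappa_k\le4^k\,\frac{((2k-1)!!)^2}{(2k)!}\le4^k.$$
The effect of one change is therefore at most
$$\Big\|\int R_x\,d(\mu_1-\mu_0)\Big\|_{L^2}\le\Big(\sum_{k\ge1}4^k\Big(\int x^{2k}\,d(\mu_1-\mu_0)\Big)^2\Big)^{1/2}.$$
Summing over the $\ell$ changes, (7) shows that the two laws of $Y$ are within $1/10$ in total variation. A tester would make the rejection probabilities differ by at least $2(0.95)(2/3)-1>1/4$. ∎

The hypotheses $\|A\|\le\alpha$ and $\|A\|\ge\beta$ overlap when $\beta\le\alpha$. Also, Lemma 11 applies with $\ell=1$, $\mu_0=\delta_0$ and $\mu_1=\delta_{1/8}$. So for every norm and every rank bound,
$$\beta^*(\alpha)\ge\max\{\alpha,\ \|e_1\|/8\}.\tag{8}$$

### 5.1 Testing and estimating Schatten norms

*Proof of the lower bound in Theorem 1.* By (8), $\beta^*(\alpha)^p\gtrsim Q$. We may therefore assume $\Psi\ge C_*Q$, where the large constant $C_*$ is chosen last. This forces $\lambda>0$ and $P\ge C_*^{1/\lambda}QL^{2(1-\lambda)}$.

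**The three scales.** Put
$$\bar\alpha=\alpha r^{-1/p},\qquad T=\lceil L\rceil,\qquad\tau=\frac1{8T},\qquad h=\sqrt{Q\tau^{2\lambda}/P}.$$
For large $C_*$ we have $h\le\tau/4$. Since $P=r\bar\alpha^m$ and $Q\ge r\bar\alpha^p$,
$$h\ge\bar\alpha^{1-\lambda}\tau^\lambda\ge\bar\alpha^{1-\lambda}h^\lambda.$$
Thus $h\ge\bar\alpha$.

The *small nodes* are $j\bar\alpha/(m+1)$ for $0\le j\le m/2$. They are distinct because $P>0$. The *large nodes* are $\tau/2,\tau,2\tau,\dots,T\tau$. For each node $x$ define
$$c_x=\prod_{y\ne x}\frac{h^2-y^2}{x^2-y^2},$$
where $y$ runs over all other nodes.

**Bounding the weights.** Suppose $x$ is small. Each other small node contributes at most $(m+1)^2h^2/\bar\alpha^2$ to $|c_x|$, and each large node contributes at most $1$. So $|c_x|\lesssim h^m/\bar\alpha^m$.

Suppose $x$ is large. Each small node contributes at most $h^2/x^2$. If $x=j\tau$ with $j\ge1$, the node $\tau/2$ contributes at most $j^{-2}$, and the other large nodes together contribute at most
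$$\prod_{i\le T,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(T!)^2}{(T-j)!\,(T+j)!}\le2.$$
If $x=\tau/2$, the other large nodes contribute at most $\prod_{i\ge1}i^2/(i^2-1/4)=\pi/2$. In both cases $|c_x|\le2(h/x)^{m+2}(\tau/x)^2$. Summing gives
$$\sum_{x\text{ large}}|c_x|\lesssim1,\qquad\sum_{x\text{ large}}|c_x|x^p\lesssim h^{m+2}\tau^{-2\lambda}.\tag{9}$$

**The priors.** For a small constant $\eta>0$, set
$$\ell=\lceil r/2\rceil,\qquad w=\eta P/h^m\le\eta r,\qquad\Delta=w\Big(\delta_h-\sum_xc_x\delta_x\Big).$$
The positive and negative parts $\Delta^\pm$ have equal mass. By the bounds above, this mass is $O(\eta r)$, so it is at most $\ell$ for small $\eta$. Obtain $\mu_1$ from $\Delta^+/\ell$, and $\mu_0$ from $\Delta^-/\ell$, by placing the remaining probability at zero. Then $\ell(\mu_1-\mu_0)=\Delta$, and both priors have rank at most $r$. Note that $wh^{m+2}=\eta Q\tau^{2\lambda}$.

**Moments.** Apply Fact 7 to the squared nodes, with $z=h^2$, $b=1/64$ and $N=m/2+T+2$. The moment $\int x^{2k}d\Delta$ vanishes for $k<N$. For $k\ge N$,
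$$\Big|\int x^{2k}d\Delta\Big|\le wh^{m+2}\,2^k\,64^{-(k-m/2-1)}\lesssim\eta Q\,32^{-k}.$$
The left side of (7) is thus $O(\eta Q16^{-T})=O(\eta)$.

**The null.** Under $\mu_0$ every singular value is a node. The small nodes contribute at most $r(\bar\alpha/2)^p\le\alpha^p/2$ to $\|A\|_p^p$. By (9), the contribution $U$ of the large nodes has mean $O(\eta Q)$.

- If $\alpha\ge1$, Markov's inequality gives $\Pr(U>\alpha^p/2)=O(\eta)$.
- If $\alpha<1$, then $Q\le2$ and every large node is at least $1/32$. So $\Pr(U>0)=O(\eta)$.

Fix $\eta$ small enough that (7) holds and the null has probability at least $0.95$. This choice does not depend on $C_*$.

**The alternative.** Under $\mu_1$, the number of singular values equal to $h$ is binomial with mean $w$. Moreover,
$$w\ge wh^p=\eta P^\lambda(Q\tau^{2\lambda})^{1-\lambda}\ge c\eta\Psi\ge c\eta C_*.$$
For large $C_*$, Chebyshev's inequality shows that this number is at least $w/2$ with probability at least $0.95$. In that case $\|A\|_p^p\ge c\eta\Psi/2$. Lemma 11 completes the proof. ∎

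*Proof of the lower bound in Theorem 2.* For even $p$, use (8) with $\alpha=0$. For other $p$, take $\alpha=\eta r^{1/p}/\log(er)$ with $\eta\le1$. Then $L\lesssim\log(er)$, and
$$\Psi\ge\alpha^p\Big(\frac{r^{1/p}}{\alpha L}\Big)^{2\lambda(1-\lambda)}\gtrsim\alpha^p\,\eta^{-2\lambda(1-\lambda)}.$$
For a small enough constant $\eta$, Theorem 1 gives $\beta^*(\alpha)>3\alpha$. An estimator with error less than $\alpha$ would distinguish $\|A\|_p\le\alpha$ from $\|A\|_p\ge3\alpha$, which is impossible. ∎

### 5.2 Testing the rank

*Proof of the lower bounds in Theorem 3.* Part 1 follows from Part 2 with $\varepsilon=1/2$, since that alternative implies $\sum_{i>r}a_i^2\ge r\gamma^2/2$.

For Part 2 we use $\ell=\lceil(1+\varepsilon)r\rceil\le\lceil d/2\rceil$. Let $r_0$ be a large constant. If $r\le r_0$, apply Lemma 11 with $\mu_0=\delta_0$ and $\mu_1=\delta_\gamma$ for a small constant $\gamma$.

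Now let $r>r_0$. Increasing $\varepsilon$ shrinks the alternative, and the claimed rate has order $1$ throughout $1/r\le\varepsilon\le r^{-1/4}$. So we may assume $\varepsilon\ge r^{-1/4}$. Put
$$T=\lceil\log r\rceil,\qquad\gamma=\frac{\log(1/\varepsilon)}{16T}\le\frac1{64}.$$
Let $q$ be the Chebyshev polynomial of degree $T$ for the interval $[\gamma^2,1/16]$. Let $z_0,\dots,z_T$ be the points of this interval where it alternates between $\pm1$. Let $c_j$ be the weights of Fact 7 for $z=0$. They sum to $1$ and alternate in sign, so
$$\Lambda:=\sum_j|c_j|=|q(0)|\le\Big(\frac{1+4\gamma}{1-4\gamma}\Big)^T\le e^{16\gamma T}=\frac1\varepsilon.$$
Define the probability measures
$$\mu_1=\frac2{\Lambda+1}\sum_{c_j>0}c_j\delta_{\sqrt{z_j}},\qquad\mu_0=\frac2{\Lambda+1}\Big(\delta_0+\sum_{c_j<0}|c_j|\delta_{\sqrt{z_j}}\Big).$$
Their moments of order $2k$ agree for $k\le T$ and differ by at most $16^{-k}$ otherwise. The left side of (7) is at most $2r\cdot8^{-T}\le2/r$.

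Under $\mu_1$ the alternative always holds. Under $\mu_0$, each $x_j$ is zero with probability at least $2\varepsilon/(1+\varepsilon)$. The rank therefore has mean at most $(1-\varepsilon)r+1$ and variance at most $r$. Since $\varepsilon r\ge r^{3/4}$, it is at most $r$ with probability at least $0.95$ when $r_0$ is large. Lemma 11 applies. ∎

### 5.3 Testing a general norm

*Proof of the lower bound in Theorem 4.* Let $x,y$ be matched with $\|x\|\le\alpha$, and sort both in decreasing order. By (8), it suffices to prove $\beta^*(\alpha)\gtrsim\|y\|$ when $\|y\|\ge720\|e_1\|$.

Take $\ell=\lceil d/2\rceil$ and
$$\mu_0=\frac1d\sum_i\delta_{x_i/8},\qquad\mu_1=\frac1d\sum_i\delta_{y_i/8}.$$
The left side of (7) is at most $\sum_{k\ge1}32^{-k}<1/10$. Each prior draws $\ell$ indices uniformly with replacement. Write $x^*$ and $y^*$ for the sampled entries of $x$ and $y$, padded with zeros.

**The null.** The number of draws in $\{1,\dots,k\}$ is binomial with mean at most $k$. It exceeds $8k$ with probability at most $(e/8)^{8k}$. So with probability at least $0.95$, this happens for no $k$. The sorted entries then satisfy $x^*_{8k+1}\le x_{k+1}$ for every $k\ge0$ with $8k<d$.

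Splitting the positions by residue modulo $8$ writes $x^*$ as a sum of eight vectors, each dominated by a permutation of $x$. Hence $\|A\|=\|x^*\|/8\le\alpha$.

**The alternative.** Choose $g\ge0$ of dual norm $1$ with $\langle g,y\rangle=\|y\|$. Then $g_i\le\|e_1\|$ for all $i$, and
$$\|y^*\|\ge V:=\sum_ig_iy_i\,\mathbf 1\{i\text{ is drawn}\}.$$
Each index is drawn with probability at least $1-e^{-1/2}>1/3$, and the indicators are pairwise negatively correlated. Therefore
$$\mathbb EV\ge\|y\|/3,\qquad\operatorname{Var}V\le\sum_ig_i^2y_i^2\le\|e_1\|\,\|y\|.$$
Chebyshev's inequality gives $\Pr(V<\|y\|/6)\le36\|e_1\|/\|y\|\le0.05$. So $\|A\|\ge\|y\|/48$ with probability at least $0.95$.

Lemma 11 yields $\beta^*(\alpha)\ge\|y\|/48$. Taking the supremum over matched pairs and combining with (8) completes the proof. ∎

## References

[BGN12] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 2012.

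[CJKL22] C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

[CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[CP17] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 2017.

[CV19] A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 2019.

[HJ12] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2012.

[Ing01] Yu. I. Ingster. On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications*, 2001.

[KMWB25] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

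[KV17] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 2017.

[LNS99] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[MRZ15] A. Montanari, D. Reichman, and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*, 2015.

[PRR06] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 2006.

[SC95] L. A. Stefanski and J. R. Cook. Simulation-extrapolation: the measurement error jackknife. *Journal of the American Statistical Association*, 1995.

[Ste89] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 1989.

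[TV24] S. Thépaut and N. Verzelen. Optimal estimation of Schatten norms of a rectangular matrix. *Annals of Statistics*, 2024.

[Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
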